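\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newenvironment{proof}[1][Proof:]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}
\def\R{\mathbb{R}}\def\T{{\rm T}}\def\A{{\bf A}}\def\0{{\bf 0}}
\def\a{{\bf a}}\def\b{{\bf b}}\def\c{{\bf c}}\def\d{{\bf d}}\def\e{{\bf e}}
\def\f{{\bf f}}\def\g{{\bf g}}\def\p{{\bf p}}\def\q{{\bf q}}\def\r{{\bf r}}
\def\s{{\bf s}}\def\u{{\bf u}}\def\v{{\bf v}}\def\w{{\bf w}}\def\x{{\bf x}}
\def\y{{\bf y}}\def\z{{\bf z}}
\def\cA{{\cal A}}\def\cT{{\cal T}}
\def\li{{\rm line}}\def\pa{{\rm par}}\def\el{{\rm ell}}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{How Many Iterations Does the Ellipse Save?\\
Sharp Bounds for Arc-Search in Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
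\maketitle

\begin{abstract}
We compare the arc-search algorithm of Yang and Yamashita, problem by problem,
with the two algorithms obtained by replacing its ellipse with the tangent line
or with the Taylor parabola. Up to constant factors and ${\cal O}(L)$ iterations,
the ellipse is never worse than the line, and the largest factor it can save has
order exactly $(n/\ln n)^{1/8}$. In the same sense, the parabola is never worse
than the ellipse. The largest factors it can save have order exactly $n^{1/12}$
over the ellipse and $n^{1/6}$ over the line.
\end{abstract}

{\bf Keywords:} arc-search, infeasible-interior-point method, curvature integral,
linear programming.

\section{Introduction}

Since the work of Monteiro, Adler, and Resende \cite{mar90} and of Mehrotra
\cite{meh92}, second derivatives of the central path have been a standard tool in
interior-point methods. Yang \cite{yang13} proposed to use them to fit an ellipse
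to the path. Yang and Yamashita \cite{yy} built an infeasible predictor-corrector
algorithm on this ellipse and proved an ${\cal O}(nL)$ bound. Miao \cite{miao96}
had obtained the same bound with a straight predictor of Mizuno--Todd--Ye type
\cite{mty93}. Later arc-search algorithms have the bound ${\cal O}(\sqrt nL)$ under
further assumptions on the iterates \cite{yang18}, or apply to semidefinite
programming \cite{yy26}. Experiments often favor the ellipse over the line; see,
for example, \cite{iy24}. Worst-case bounds, however, do not say whether the
ellipse helps on a given problem, or by how much.

For straight predictors, the cost of a given problem is well understood.
Sonnevend, Stoer, and Zhao \cite{ssz91} and Zhao and Stoer \cite{zs93} bounded it by
a curvature integral. Zhao and Zhu \cite{zz95} proved two-sided bounds, and Monteiro
and Tsuchiya \cite{mt08} proved an asymptotic formula. More recently, Allamigeon et
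al.\ \cite{adlnv} gave an algorithm that is within a polynomial factor of every
piecewise linear path-following method. To our knowledge, no earlier result
compares the ellipse with other predictors problem by problem, or separates their
iteration counts.

In this paper, we keep the neighborhood, the step rule, and the corrector of
\cite{yy}, and we change only the curve. Let $N_\li$, $N_\el$, and $N_\pa$ be the
numbers of iterations needed to reduce the duality measure and the residuals by
the factor $\exp(L)$ when the curve is the line, the ellipse, and the parabola.
Put $K_\star=N_\star+L$ for each of the three. We show that, for every solvable
problem and every admissible starting point,
\[
K_\pa\lesssim K_\el\lesssim K_\li,
\]
\[
K_\li\lesssim\Bigl(\frac n{\ln n}\Bigr)^{1/8}K_\el,\qquad
K_\el\lesssim n^{1/12}K_\pa,\qquad K_\li\lesssim n^{1/6}K_\pa ,
\]
where the hidden constants depend only on the width of the neighborhood. All three
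factors are attained, including the logarithm. In particular, there are problems
that the parabola solves exactly in one iteration, while the ellipse, which is
built from the same two derivatives, needs $\Omega(n^{1/12})$ iterations.

Section 2 fixes the setting. Section 3 states the three algorithms and expresses
their iteration counts by integrals. Section 4 compares the integrals, Section 5
gives the extremal problems, and Section 6 concludes.

\section{Problem Descriptions}

We consider the pair
\begin{equation}
\min\{\c^\T\x:\A\x=\b,\ \x\ge\0\},\qquad
\max\{\b^\T\y:\A^\T\y+\s=\c,\ \s\ge\0\},
\label{LP}
\end{equation}
where $\A\in\R^{m\times n}$ has full row rank and $n\ge2$. We assume that optimal
solutions exist. We write $\x\circ\s$ for the componentwise product and $\e$ for
the vector of ones. Quotients and powers of vectors are also componentwise. The
norm $\|\cdot\|$ is Euclidean.

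Fix $\theta\in(0,\frac1{2+\sqrt2}]$, as in \cite{yy}, and note that $2\theta<3/4$.
The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\theta$, and
$a\asymp b$ means $a\lesssim b\lesssim a$. The starting point satisfies
\[
(\x^0,\s^0)>\0,\qquad \|\x^0\circ\s^0-\mu_0\e\|\le\theta\mu_0,\qquad
\mu_0=(\x^0)^\T\s^0/n .
\]
Its residuals are $\r_b^0=\A\x^0-\b$ and $\r_c^0=\A^\T\y^0+\s^0-\c$. Nothing is
assumed about their size or about the size of the optimal solutions.

Let $\cA$ be the affine space of all $\z=(\x,\s,t)$ such that, for some $\y$,
\[
\A\x-\b=(t/\mu_0)\r_b^0,\qquad \A^\T\y+\s-\c=(t/\mu_0)\r_c^0 .
\]
We call $t$ the {\em level} of $\z$ and suppress $\y$. Define the neighborhoods
\[
\cT(\beta)=\{(\x,\s,t)\in\cA:\ (\x,\s,t)>\0,\ \|\x\circ\s-t\e\|\le\beta t\}.
\]
If $(\Delta\x,\Delta\s,0)$ is a direction of $\cA$, then $\Delta\x^\T\Delta\s=0$.
We will often use the following fact:
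\begin{equation}
\|\Delta\x\|+\|\Delta\s\|\lesssim\|\d_1\circ\Delta\x+\d_2\circ\Delta\s\|
\label{orth}
\end{equation}
whenever $\Delta\x^\T\Delta\s=0$ and all entries of $\d_1,\d_2$ are $\asymp1$. To see
it, divide the vector on the right by $(\d_1\circ\d_2)^{1/2}$, which makes its two
terms orthogonal.

At $\z\in\cT(\theta)$, the derivatives used in \cite{yy} are the unique directions
$(\dot\x,\dot\s,t)$ and $(\ddot\x,\ddot\s,0)$ of $\cA$ with
\begin{equation}
\s\circ\dot\x+\x\circ\dot\s=\x\circ\s,\qquad
\s\circ\ddot\x+\x\circ\ddot\s=-2\dot\x\circ\dot\s .
\label{der}
\end{equation}
We put $\u=\dot\x/\x$, $\v=\dot\s/\s$, $\hat\u=\ddot\x/\x$, $\hat\v=\ddot\s/\s$, and
\[
\p=\u\circ\v,\qquad \g=\u\circ\hat\v+\hat\u\circ\v,\qquad \q=\hat\u\circ\hat\v .
\]
Then (\ref{der}) reads
\begin{equation}
\u+\v=\e,\qquad \hat\u+\hat\v=-2\p .
\label{uv}
\end{equation}

For $0<t\le\mu_0$, a convex combination of the starting point and an optimal
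solution is a positive point of $\cA$ at level $t$. Hence there is a unique positive
point $\z^c(t)\in\cA$ at level $t$ with $\x\circ\s=(t/\mu_0)\x^0\circ\s^0$; see
\cite{meg89}. The curve $\z^c$ lies in $\cT(\theta)$ and is smooth by the implicit
function theorem. Along it, $\dot\x=t\x'$ and $\ddot\x=t^2\x''$, and likewise for $\s$.

\section{Three infeasible predictor-corrector algorithms}

The {\em arc} from $\z\in\cT(\theta)$ is the curve in $\cA$ given by
\begin{equation}
\z(\sigma)=\bigl(\x-\sigma\dot\x+\phi(\sigma)\ddot\x,\ \
\s-\sigma\dot\s+\phi(\sigma)\ddot\s,\ \ (1-\sigma)t\bigr),
\label{arc}
\end{equation}
where $\phi$ is one of
\[
\phi_\li=0,\qquad \phi_\pa=\sigma^2/2,\qquad \phi_\el=1-\sqrt{1-\sigma^2}.
\]
The symbol $\star$ stands for any one of the three types.

\begin{algorithm}\label{alg}{\ }\\
Data: a type $\star$, a number $L\ge1$, and $\z^0=(\x^0,\s^0,\mu_0)$.\\
{\bf for} $k=0,1,\ldots$
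\begin{itemize}
\item[] Step 1: If the level $t_k$ of $\z^k$ is at most $\exp(-L)\mu_0$, stop.
\item[] Step 2: Compute the derivatives (\ref{der}) at $\z^k$.
\item[] Step 3: Find the largest $\bar\sigma\le1$ such that the arc from $\z^k$ lies in
$\cT(2\theta)$ for $0\le\sigma<\bar\sigma$. If $\bar\sigma=1$, return the optimal
solution $\z(1)$.
\item[] Step 4: Let $(\x,\s,t)=\z(\bar\sigma)$. Find the direction
$(\Delta\x,\Delta\s,0)$ of $\cA$ with $\s\circ\Delta\x+\x\circ\Delta\s=t\e-\x\circ\s$,
and set $\z^{k+1}=(\x+\Delta\x,\s+\Delta\s,t)$.
\end{itemize}
{\bf end (for)}
\end{algorithm}

For $\star=\el$ and $\sigma=\sin\alpha$, this is Algorithm 3.1 of \cite{yy}, where we
read the step angle as the largest admissible one. By the proofs of Lemma 3.1 and
Theorem 3.1(ii) of \cite{yy}, Step 4 maps any point of $\cT(2\theta)$ to a point of
$\cT(\theta)$ with the same level $t$ and with $\x^\T\s=nt$. Thus all iterates lie in
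$\cT(\theta)$, and $t_k$ is their duality measure. The residuals are proportional to
$t_k$, so the stopping test of \cite{yy} is Step 1 for a suitable $L$. We denote by
$N_\star$ the number of predictor steps taken, and we put $K_\star=N_\star+L$.

For an arbitrary function $\phi$, expanding (\ref{arc}) gives
\begin{equation}
\begin{split}
\x(\sigma)\circ\s(\sigma)-(1-\sigma)t\e
&=(1-\sigma)(\x\circ\s-t\e)+\x\circ\s\circ{\bf R}(\sigma),\\
{\bf R}(\sigma)&=(\sigma^2-2\phi)\p-\sigma\phi\,\g+\phi^2\q .
\end{split}
\label{res}
\end{equation}
The coefficient of $\p$ is $\sigma^2$ for the line and $0$ for the parabola. For the
ellipse it is $-\phi^2$, as in \cite{yy,yy26}. This suggests the following functions
on $\cT(\theta)$:
\begin{gather*}
\kappa_\li=\max\{1,\|\p\|^{1/2}\},\qquad
\kappa_\pa=\max\{1,\|\g\|^{1/3},\|\q\|^{1/4}\},\\
\kappa_\el=\max\{\kappa_\pa,\|\p\|^{1/4}\}.
\end{gather*}
We will show that $K_\star$ has the same order as
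\begin{equation}
I_\star=\int_{\exp(-L)\mu_0}^{\mu_0}\kappa_\star(\z^c(t))\,\frac{dt}t .
\label{int}
\end{equation}

\begin{lemma}\label{alge}
At every $\z\in\cT(\theta)$ and for every index $i$,
\begin{gather}
|u_i|,|v_i|\le1+|p_i|^{1/2},\qquad |p_i|\le\max\{|\hat u_i|,|\hat v_i|\},\label{a1}\\
p_i^4\lesssim|p_i||q_i|+q_i^2+(1+|p_i|)g_i^2,\label{a2}\\
\|\u\|_\infty,\|\v\|_\infty\lesssim\kappa_\el,\qquad
\|\hat\u\|_4,\|\hat\v\|_4\lesssim\kappa_\el^2,\label{a3}\\
\kappa_\pa\le\kappa_\el\lesssim\kappa_\li\le\kappa_\el^2,\qquad
\kappa_\li\lesssim n^{1/6}\kappa_\pa,\qquad
\kappa_\el\lesssim n^{1/12}\kappa_\pa.\label{a4}
\end{gather}
\end{lemma}
\begin{proof}
We drop the index $i$. By (\ref{uv}), $u$ and $v$ equal $(1\pm\sqrt{1-4p})/2$ and
$p=-(\hat u+\hat v)/2$, which gives (\ref{a1}). Also by (\ref{uv}),
\[
\hat u(v-u)=g+2up,\qquad \hat v(v-u)=-(g+2vp).
\]
Multiplying these equations yields
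\[
(1-4p)q=-(g^2+2pg+4p^3).
\]
Hence $4|p|^3\le|q|+4|p||q|+g^2+2|p||g|$, and at least one of
\begin{equation}
|p|^3\le|q|,\qquad p^2\le4|q|,\qquad |p|^3\le g^2,\qquad p^2\le2|g|
\label{four}
\end{equation}
holds. Each of them implies (\ref{a2}).

The alternatives (\ref{four}) also give $\|\p\|_\infty\lesssim\kappa_\pa^2$. With
(\ref{a1}), this proves the first part of (\ref{a3}). Summing (\ref{a2}) now gives
$\|\p\|_4\lesssim\kappa_\el^2$. Since $|\hat u|,|\hat v|\le2|p|+|q|^{1/2}$, the second part
follows.

By (\ref{four}) and H\"older's inequality,
\[
\|\p\|\lesssim n^{1/3}\|\q\|^{1/3}+n^{1/4}\|\q\|^{1/2}+n^{1/6}\|\g\|^{2/3}
+n^{1/4}\|\g\|^{1/2}\lesssim n^{1/3}\kappa_\pa^2 .
\]
This proves the last two inequalities of (\ref{a4}). Finally, $\ddot\x^\T\ddot\s=0$, so
(\ref{orth}), applied to $(\x\circ\s/t)\circ\hat\u$ and $\hat\v$, gives
$\|\hat\u\|+\|\hat\v\|\lesssim\|\p\|$. With (\ref{a1}), we get $\|\g\|\lesssim\kappa_\li^3$ and
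$\|\q\|\lesssim\kappa_\li^4$. Thus $\kappa_\el\lesssim\kappa_\li$. The other two inequalities
hold by definition.
\end{proof}

\begin{lemma}\label{step}
There is a constant $c_0\in(0,1/2]$, depending only on $\theta$, such that the following
holds for every $\z\in\cT(\theta)$.
\begin{itemize}
\item[(i)] The arc from $\z$ lies in $\cT(2\theta)$ for $|\sigma|\le c_0/\kappa_\star(\z)$.
\item[(ii)] If it lies in $\cT(2\theta)$ for $0\le\sigma\le h$, where $0<h\le1/2$, then
$\kappa_\star(\z)\lesssim1/h$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i), we have $\|{\bf R}(\sigma)\|\lesssim c_0^2$ because $0\le\phi\le\sigma^2$. For small
$c_0$, (\ref{res}) gives the required inequality. Positivity follows by continuity,
since no product $x_i(\sigma)s_i(\sigma)$ vanishes.

In (ii), (\ref{res}) gives $\|{\bf R}(\sigma)\|\lesssim1$ on $[0,h]$. This settles the case
of the line. Put $\tilde\q=\q$ for the parabola and $\tilde\q=\q-\p$ for the ellipse. Then
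\[
\|\g-(\phi(\sigma)/\sigma)\tilde\q\|\lesssim h^{-3}\quad\mbox{for }\sigma=h/2,\ h .
\]
The two values of $\phi(\sigma)/\sigma$ lie in $[0,h]$ and differ by at least $h/4$. Hence
$\|\tilde\q\|\lesssim h^{-4}$ and $\|\g\|\lesssim h^{-3}$. For the ellipse, it remains to
observe that
\[
(q_i-p_i)^2+g_i^2=p_i^2+q_i^2+u_i^2\hat v_i^2+\hat u_i^2v_i^2\ge p_i^2+q_i^2 ,
\]
so both $\|\p\|$ and $\|\q\|$ are $\lesssim h^{-4}$.
\end{proof}

The three algorithms visit different points. The next lemma shows that one long
polynomial arc in the neighborhood controls all points at the same levels.

\begin{lemma}\label{transfer}
Let $\tau>0$ and $0<h\le1$. Let $\tilde\x(t)$ and $\tilde\s(t)$ be polynomials of degree at
most two such that $(\tilde\x(t),\tilde\s(t),t)\in\cT(3/4)$ on an interval that contains $\tau$
and has length at least $h\tau$. Then every $\z\in\cT(\theta)$ at level $\tau$ satisfies
\begin{equation}
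\kappa_\pa(\z)\lesssim1/h,\qquad
\|\dot\x\circ\dot\s-\tau^2\tilde\x'(\tau)\circ\tilde\s'(\tau)\|\lesssim\tau h^{-2}.
\label{tr}
\end{equation}
If the degree is at most one, then $\kappa_\li(\z)\lesssim1/h$.
\end{lemma}
\begin{proof}
Divide $\s$ and $t$ by $\tau$, and scale $\x$ and $\s$ by mutually inverse positive
diagonal matrices. This preserves orthogonality and the vectors $\p,\g,\q$. So we may
assume $\tau=1$ and $\tilde\x(1)=\e$. Let $J$ be a subinterval of length $h/3$ containing $1$.

For polynomials of degree at most two, we have
$\sup_J|f_1|\,\sup_J|f_2|\lesssim\sup_J|f_1f_2|$, by rescaling $J$ and compactness.
Since $\tilde x_i\tilde s_i\lesssim1$ on $J$ and $\tilde x_i(1),\tilde s_i(1)\asymp1$, all
$\tilde x_i$ and $\tilde s_i$ are $\lesssim1$ on $J$. The polynomial
$\r(t)=\tilde\x(t)\circ\tilde\s(t)-t\e$ has degree at most four, and $\|\r\|\lesssim1$ on $J$.
Denote the $j$th derivatives at $t=1$ by $\tilde\x_j,\tilde\s_j,\r_j$. Markov's inequality,
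applied to linear functionals of these polynomials, gives
\[
\|\tilde\x_j\|_\infty,\ \|\tilde\s_j\|_\infty,\ \|\r_j\|\lesssim h^{-j}.
\]

Write $\x_0,\x_1,\x_2$ for $\x,\dot\x,\ddot\x$, put $\Delta\x_j=\x_j-\tilde\x_j$, and do the
same for $\s$. Each $(\Delta\x_j,\Delta\s_j,0)$ is a direction of $\cA$. The identity
$\Delta\x_0^\T\Delta\s_0=0$ is equivalent to
\[
\|(\x\circ\tilde\s_0)^{1/2}-(\tilde\x_0\circ\s)^{1/2}\|
=\|(\x\circ\s)^{1/2}-(\tilde\x_0\circ\tilde\s_0)^{1/2}\| ,
\]
and the right side is $\lesssim1$. In each coordinate, the two terms on the left therefore
have a bounded difference, and their product is $\asymp1$. Hence $x_i,s_i\asymp1$.
By (\ref{der}),
\begin{align*}
\s\circ\Delta\x_0+\tilde\x_0\circ\Delta\s_0&=\x\circ\s-\e-\r_0,\\
\s\circ\Delta\x_1+\x\circ\Delta\s_1&=\x\circ\s-\e-\r_1
-\tilde\x_1\circ\Delta\s_0-\tilde\s_1\circ\Delta\x_0,\\
\s\circ\Delta\x_2+\x\circ\Delta\s_2&=-2(\x_1\circ\s_1-\tilde\x_1\circ\tilde\s_1)-\r_2
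-\tilde\x_2\circ\Delta\s_0-\tilde\s_2\circ\Delta\x_0 .
\end{align*}
Whenever $\|\Delta\x_j\|\lesssim h^{-j}$ and $\|\Delta\s_k\|\lesssim h^{-k}$, we have
\begin{equation}
\|\x_j\circ\s_k-\tilde\x_j\circ\tilde\s_k\|
=\|\Delta\x_j\circ\tilde\s_k+\tilde\x_j\circ\Delta\s_k+\Delta\x_j\circ\Delta\s_k\|
\lesssim h^{-j-k}.
\label{prod}
\end{equation}
Applying (\ref{orth}) to the three equations in turn gives
$\|\Delta\x_j\|+\|\Delta\s_j\|\lesssim h^{-j}$ for $j=0,1,2$. So (\ref{prod}) holds for all
$j,k\le2$. Since
\[
\r_3=3(\tilde\x_1\circ\tilde\s_2+\tilde\x_2\circ\tilde\s_1),\qquad
\r_4=6\,\tilde\x_2\circ\tilde\s_2,
\]
we obtain (\ref{tr}). If the degree is at most one, then $\r_2=2\tilde\x_1\circ\tilde\s_1$,
so $\|\p\|\lesssim h^{-2}$.
\end{proof}

\begin{lemma}\label{along}
Let $\z,\z'\in\cT(\theta)$ have levels $t,t'$.
\begin{itemize}
\item[(i)] Suppose that the arc from $\z$ lies in $\cT(2\theta)$ for $0\le\sigma<\bar\sigma$,
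where $\bar\sigma\le1$, and that $(1-\bar\sigma)t<t'\le t$. Then
$\kappa_\star(\z')\lesssim1/\bar\sigma$. For the ellipse, moreover,
$\|\p(\z')\|\lesssim\|\p(\z)\|+\bar\sigma^{-2}$.
\item[(ii)] There is a constant $C_0\ge2$, depending only on $\theta$, such that
\[
|\ln(t'/t)|\le\frac{c_0}{2\kappa_\star(\z)}\quad\mbox{implies}\quad
\frac1{C_0}\le\frac{\kappa_\star(\z')}{\kappa_\star(\z)}\le C_0 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Write $t'=(1-\sigma_0)t$. We first prove a claim. {\em Let $0<h\le1/2$, and let $\Sigma$ be
$[0,h]$ or $[-h,h]$. If the arc lies in $\cT(2\theta)$ on $\Sigma$ and $\sigma_0\in\Sigma$, then
$\kappa_\star(\z')\lesssim1/h$.}

For the line and the parabola, this follows from Lemma \ref{transfer}. For the ellipse,
Lemma \ref{step} gives $\|\p\|,\|\q\|\lesssim h^{-4}$ and $\|\g\|\lesssim h^{-3}$ at $\z$. Let
$\psi$ be the second-order Taylor polynomial of $\phi$ at $\sigma_0$. Take a subinterval of
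$\Sigma$ that contains $\sigma_0$ and has length $\eta h$, where $\eta<1$. Since
$|\phi'''|\lesssim h$ on $\Sigma$, we have $|\psi-\phi|\lesssim\eta^3h^4$ on the subinterval.
There, replacing $\phi$ by $\psi$ changes ${\bf R}$ in (\ref{res}) by a vector of norm
\[
\lesssim\eta^3h^4(\|\p\|+h\|\g\|+h^2\|\q\|)\lesssim\eta^3 .
\]
For a small constant $\eta$, the resulting polynomial arc lies in $\cT(3/4)$. Lemma
\ref{transfer} now gives $\kappa_\pa(\z')\lesssim1/h$ and
\[
\|\p(\z')\|\lesssim h^{-2}+\|\p-\phi'(\sigma_0)\g+\phi'(\sigma_0)^2\q\|
\lesssim h^{-2}+\|\p\|\lesssim h^{-4}.
\]
This proves the claim.

If $\sigma_0\le1/2$, part (i) follows with $h=\min\{\bar\sigma,1/2\}$. Let $\sigma_0>1/2$. For the
line and the parabola, Lemma \ref{transfer} again applies directly. For the ellipse,
Lemma \ref{step} gives $\|\p\|,\|\g\|,\|\q\|\lesssim1$ at $\z$. Put $\nu=1-\sigma_0$, and consider
the chord from $\z(\sigma_0-\eta\nu)$ to $\z(\sigma_0)$. Between these parameter values,
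$0\le\phi'\le\nu^{-1/2}$, so $\phi$ changes by at most $\eta\sqrt\nu$. The increments along the
chord therefore satisfy
\[
\|\Delta\x\circ\Delta\s\|\lesssim\eta^2\nu t=\eta^2t'.
\]
At the point of the chord with parameter $\lambda\in[0,1]$, the vector $\x\circ\s-t\e$ is the
convex combination of its two end values minus $\lambda(1-\lambda)\Delta\x\circ\Delta\s$. So
the chord lies in $\cT(3/4)$ for a small constant $\eta$. Its levels fill an interval of
length $\eta t'$. Lemma \ref{transfer} gives $\kappa_\li(\z')\lesssim1$, and (\ref{a4})
completes the proof of (i).

The upper bound in (ii) follows from the claim and Lemma \ref{step}(i), with
$h=c_0/\kappa_\star(\z)$. The lower bound is trivial if $\kappa_\star(\z')\ge\kappa_\star(\z)$.
Otherwise it is the upper bound with $\z$ and $\z'$ exchanged.
\end{proof}

\begin{theorem}\label{count}
For each of the three types, $K_\star\asymp I_\star$.
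\end{theorem}
\begin{proof}
Consider a step that is not the last one, and put $\kappa=\kappa_\star(\z^k)$. By Lemma
\ref{step}, $\ln(t_k/t_{k+1})\ge c_0/\kappa$. By Lemma \ref{along}(ii), the levels in
$[t_{k+1},t_k]$ contribute at least $c_0/(2C_0)$ to (\ref{int}). Hence
$N_\star-1\lesssim I_\star$. Since $I_\star\ge L\ge1$, we get $K_\star\lesssim I_\star$.

Conversely, Lemma \ref{along}(i) gives $\kappa_\star(\z^c(t))\lesssim1/\bar\sigma$ on the levels
passed by a step of length $\bar\sigma$. Each step with $\bar\sigma\le1/2$ therefore contributes
${\cal O}(1)$ to (\ref{int}). On the levels passed by the other steps, the integrand is
$\lesssim1/t$, so these steps contribute ${\cal O}(L)$ in total.
\end{proof}

\begin{remark}
For the line and a feasible start, Theorem \ref{count} is essentially the estimate of
\cite{ssz91,zs93,zz95}. The term $L$ in $K_\star$ accounts for steps with $\bar\sigma>1/2$.
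If Step 3 is capped at $1/2$, then $N_\star\ge L$, and the same proof gives
$N_\star\asymp I_\star$.
\end{remark}

\section{Comparison of the iteration counts}

By Theorem \ref{count} and (\ref{a4}), only the factor $(n/\ln n)^{1/8}$ remains to be
proved. It does not come from a pointwise inequality. The idea is that, on most
coordinates, $\g$ drifts at a rate given by $\q$. Hence $\g$ can stay small for long only
if $\q$ is small, and then (\ref{a2}) bounds $\p$.

In this section, all quantities are evaluated on the curve $\z^c$. For an interval
$J\subset(0,\mu_0]$, we write $I_\star(J)=\int_J\kappa_\star\,dt/t$.

\begin{lemma}\label{harnack}
There is a constant $C_1$, depending only on $\theta$, such that
\[
\max_J\kappa_\el\le\exp\bigl(C_1(I_\el(J)+1)\bigr)\min_J\kappa_\el .
\]
\end{lemma}
\begin{proof}
Move from a minimizer to a maximizer, changing $\ln t$ by $c_0/(2\kappa_\el)$ in every move
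except possibly the last. By Lemma \ref{along}(ii), each move multiplies $\kappa_\el$ by at
most $C_0$. Each full move contributes at least $c_0/(2C_0)$ to $I_\el(J)$.
\end{proof}

We fix $H=(\ln n)/(100C_1)$, so that
\begin{equation}
H\exp(C_1(H+1))\lesssim n^{1/50}.
\label{H}
\end{equation}

\begin{lemma}\label{window}
If $I_\el(J)=H\ge1$, then $I_\li(J)\lesssim n^{1/8}H^{7/8}$.
\end{lemma}
\begin{proof}
Let $h=\int_Jdt/t$, $M=\max_J\kappa_\el$, and $\Lambda=hM\ge H$. Since
$\min_J\kappa_\el\le H/h$, Lemma \ref{harnack} and (\ref{H}) give $\Lambda\lesssim n^{1/50}$. Put
$\zeta=\Lambda^{-3}$. If $h\ge\zeta$, then (\ref{a4}) gives
\[
I_\li(J)\le hM^2\le\Lambda^5\lesssim n^{1/10},
\]
and we are done. So assume $h<\zeta\le1$. After scaling $\s$ and $t$ by a common constant,
we may assume $J=[1,\exp(h)]$.

First, we differentiate along the curve. The vector $\w=\x\circ\s/t$ is constant, and its
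entries are $\asymp1$. Put $\check\u=t^3\x'''/\x$ and $\check\v=t^3\s'''/\s$. From
$(\x\circ\s)'''=\0$ we get $\check\u+\check\v=-3\g$. Also $(\x''')^\T\s'''=0$, so (\ref{orth})
gives
\[
\|\check\u\|+\|\check\v\|\lesssim\|\g\|\le M^3 .
\]
We have $\p/t=\x'\circ\s'/\w$ and $\q/t^3=\x''\circ\s''/\w$. Therefore
\begin{equation}
\Bigl(\frac\p t\Bigr)'=\frac\g{t^2},\qquad
\Bigl(\frac\g{t^2}\Bigr)'=\frac{2\q+\check\u\circ\v+\u\circ\check\v}{t^3},\qquad
\Bigl(\frac\q{t^3}\Bigr)'=\frac{\check\u\circ\hat\v+\hat\u\circ\check\v}{t^4}.
\label{ode}
\end{equation}

Second, we set aside the coordinates that move fast. Define
\[
W_i=h^2\max_{t\in J}\max\{|\hat u_i(t)|,|\hat v_i(t)|\},\qquad B=\{i:W_i\le\zeta^2\}.
\]
Since $t\hat\u'=(2\e-\u)\circ\hat\u+\check\u$, (\ref{a3}) gives $\|\hat\u'\|_4\lesssim M^3$. The
same holds for $\hat\v$. By (\ref{a3}) and Minkowski's inequality,
\[
\|{\bf W}\|_4\lesssim h^2(M^2+hM^3)\lesssim\Lambda^3 .
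\]
By (\ref{a1}), $h^2|p_i|\le W_i$ on $J$. A set used as a subscript will denote restriction
to those coordinates. For all $t\in J$, we obtain
\begin{equation}
h^2\|\p_{B^c}(t)\|\le\|{\bf W}_{B^c}\|\le\zeta^{-2}\|{\bf W}\|_4^2
\lesssim\Lambda^{12}\lesssim n^{1/4}.
\label{bad}
\end{equation}

Third, we bound $\q$ on $B$. For $i\in B$, we have
\[
|\hat u_i|,|\hat v_i|,|p_i|\le\zeta^2/h^2,\qquad |u_i|,|v_i|\le2\zeta/h
\]
throughout $J$. Since $\zeta M^3=h^{-3}$, (\ref{ode}) gives
\begin{equation}
\|(\g_B/t^2)'-2\q_B/t^3\|\lesssim h^{-4},\qquad \|(\q_B/t^3)'\|\lesssim h^{-5}.
\label{drift}
\end{equation}
Divide $J$ into three parts of equal length in $\ln t$. Choose $\tau_0$ in the first part and
$\tau_1$ in the last part with $\kappa_\el\le3H/h$ at both. Integrating (\ref{drift}), we get
\[
\Bigl\|\frac{\g_B(\tau_1)}{\tau_1^2}-\frac{\g_B(\tau_0)}{\tau_0^2}
-2(\tau_1-\tau_0)\frac{\q_B(\tau_0)}{\tau_0^3}\Bigr\|\lesssim h^{-3}.
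\]
Here $\tau_1-\tau_0\asymp h$, and $\|\g\|\lesssim H^3/h^3$ at both points. Hence
\[
\|\q_B(\tau_0)\|\lesssim H^3/h^4 .
\]
This is smaller by the factor $H$ than the bound given by the definition of $\kappa_\el$.

Finally, we sum (\ref{a2}) over $B$ at $\tau_0$. Using $\|\p(\tau_0)\|\lesssim H^4/h^4$ and
$1+|p_i|\le2/h^2$, we find
\[
\|\p_B(\tau_0)\|_4^4\lesssim\|\p\|\|\q_B\|+\|\q_B\|^2+h^{-2}\|\g\|^2\lesssim H^7/h^8 .
\]
H\"older's inequality and (\ref{bad}) give $h^2\|\p(\tau_0)\|\lesssim n^{1/4}H^{7/4}$. By the
first equation of (\ref{ode}), every $t\in J$ satisfies
\[
h^2\|\p(t)\|\lesssim h^2\|\p(\tau_0)\|+\Lambda^3\lesssim n^{1/4}H^{7/4}.
\]
Thus $h\kappa_\li\lesssim n^{1/8}H^{7/8}$ on $J$, which proves the lemma.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
For every problem (\ref{LP}) with an optimal solution, every starting point as in
Section 2, and every $L\ge1$, we have $K_\pa\lesssim K_\el\lesssim K_\li$ and
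\[
K_\li\lesssim\Bigl(\frac n{\ln n}\Bigr)^{1/8}K_\el,\qquad
K_\el\lesssim n^{1/12}K_\pa,\qquad K_\li\lesssim n^{1/6}K_\pa .
\]
\end{theorem}
\begin{proof}
By Theorem \ref{count}, we may replace each $K_\star$ by $I_\star$. Everything except
$I_\li\lesssim(n/\ln n)^{1/8}I_\el$ then follows from (\ref{a4}). So does this inequality if
$H<1$, because $n$ is then bounded. Assume $H\ge1$.

If $I_\el\ge H$, cover the range of (\ref{int}) by at most $2I_\el/H$ subintervals $J$ with
$I_\el(J)=H$. Lemma \ref{window} gives $I_\li\lesssim(n/H)^{1/8}I_\el$.

If $I_\el<H$, then $\min\kappa_\el\le I_\el/L\le H$ on this range. Lemma \ref{harnack} and
(\ref{H}) give $\max\kappa_\el\lesssim n^{1/50}$. Since $\kappa_\li\le\kappa_\el^2$, we get
$I_\li\lesssim n^{1/50}I_\el$.
\end{proof}

\section{Sharpness}

In both examples, we specify the null space of $\A$ and take
\begin{equation}
\b=\A\e,\qquad \c=\e,\qquad (\x^0,\y^0,\s^0)=(\e,\0,\e).
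\label{start}
\end{equation}
The start is feasible and exactly centered, $\mu_0=1$, and $\z^c$ is the usual central
path. The examples steer the path by repeating constraints, a device known from
\cite{dnt08}.

\begin{theorem}\label{ex1}
For every sufficiently large $n$ divisible by $22$, there is a problem such that, for
all $L\ge1$,
\[
N_\pa=1,\qquad N_\el\gtrsim n^{1/12},\qquad N_\li\gtrsim n^{1/6}.
\]
\end{theorem}
\begin{proof}
Let $n=22j$, $a=\theta j^{-1/3}/10$, and $\delta=\sqrt{3a-6a^2}$. Then
$\delta\asymp n^{-1/6}$ and $\delta\le0.3$. Let $\f\in\R^{n/2}$ consist of $j$ copies of
\[
(\delta,\,-\delta,\,-2a,\,a,a,a,a,a,a,a,a).
\]
We have $\sum f_i=\sum f_i^2$, $\sum f_i^3=0$, and $2\sum f_i^6\le110ja^3\le\theta^2$. Define
\[
\u=(\e-\f,\ \f),\quad \v=(\f,\ \e-\f),\quad
\hat\u=(-2\f,\ 2\f^2),\quad \hat\v=(2\f^2,\ -2\f).
\]
These vectors satisfy (\ref{uv}), and
\[
\u^\T\v=2\sum(f_i-f_i^2)=0,\qquad
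\u^\T\hat\v=\hat\u^\T\v=\tfrac14\hat\u^\T\hat\v=-2\sum f_i^3=0 .
\]
Choose $\A$ with null space ${\rm span}\{\u,\hat\u\}$. Then $\v$ and $\hat\v$ lie in the range
of $\A^\T$, so the four vectors are the derivatives (\ref{der}) at the start
(\ref{start}).

For $i\le n/2$, the parabola is
\[
x_i(\sigma)=(1-\sigma)(1+\sigma f_i),\qquad s_i(\sigma)=1-\sigma f_i+\sigma^2f_i^2 ,
\]
and $x$ and $s$ are exchanged in the second half. The products equal
$(1-\sigma)(1+\sigma^3f_i^3)$. So the parabola lies in $\cT(\theta)$ for all $\sigma\in[0,1)$,
and $N_\pa=1$.

For $\sigma\in[0,1/2]$ and each of the $j$ indices with $f_i=\delta$,
\[
x_i'(\sigma)s_i'(\sigma)=(1-\delta+2\sigma\delta)\,\delta\,(1-2\sigma\delta)\gtrsim\delta .
\]
Apply Lemma \ref{transfer} to this parabola with $h=1/2$. For large $n$ and all
$t\in[1/2,1]$, it gives $\|\p(\z^c(t))\|\gtrsim\sqrt j\,\delta\asymp n^{1/3}$. Hence
$I_\el\gtrsim n^{1/12}$ and $I_\li\gtrsim n^{1/6}$. Theorem \ref{count} proves the assertion for
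$L=1$, and $N_\star$ is nondecreasing in $L$.
\end{proof}

In the second example, the feasible set is a segment. The path begins at a point where
$\g$ nearly vanishes. One extra constraint ends the curved part of the path before $\g$
has grown, at a cost of ${\cal O}(\ln n)$ iterations.

\begin{theorem}\label{ex2}
For every sufficiently large $n$, there is a problem such that, for all $L\ge1$,
\[
K_\el\lesssim\ln n+L,\qquad N_\li\gtrsim n^{1/8}(\ln n)^{7/8}.
\]
In particular, $K_\li/K_\el\asymp(n/\ln n)^{1/8}$ for $1\le L\le\ln n$.
\end{theorem}
\begin{proof}
Put
\[
k_1=\bigl\lceil(1+(\ln n)^{-1/2})(n-1)/2\bigr\rceil,\qquad k_2=n-1-k_1,\qquad
\omega=\sqrt{k_2/k_1},
\]
\[
\delta=1-\omega\asymp(\ln n)^{-1/2},\qquad h=n^{-1/8}(\ln n)^{9/8}.
\]
Let $\a\in\R^{n-1}$ have $k_1$ entries $(1+\omega)/2$ and $k_2$ entries $(\omega-1)/(2\omega)$.
We choose $\A$ with null space spanned by $\d=(\a,1/h)$ and use (\ref{start}).

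First, we compute the central path. Feasible points have the form $\x=\e-\lambda\d$. Put
\[
S_j(\lambda)=\sum_i\Bigl(\frac{d_i}{1-\lambda d_i}\Bigr)^j,\qquad
\ell=\frac{S_1}{S_2},\qquad \gamma=2\Bigl(\frac{S_1S_3}{S_2^2}-1\Bigr).
\]
The conditions $\s=t/\x$ and $\d^\T(\s-\e)=0$ give $t=S_1(0)/S_1(\lambda)$ for
$0\le\lambda<h$. Since $S_1'=S_2$ and $S_2'=2S_3$, we obtain
\begin{equation}
\frac{dt}t=-\frac{d\lambda}\ell,\qquad u_i=\frac{\ell d_i}{1-\lambda d_i},\qquad
\hat u_i=\gamma u_i .
\label{one}
\end{equation}
Then (\ref{uv}) gives
\begin{equation}
\begin{gathered}
p_i=u_i(1-u_i),\qquad g_i=\gamma u_i(1-2u_i)-2u_i^2(1-u_i),\\
q_i=-\gamma u_i^2(2-2u_i+\gamma).
\end{gathered}
\label{poly}
\end{equation}

Second, we consider the problem built in the same way from $\a$ alone. We mark its
quantities by the superscript $0$. Formulas (\ref{one}) and (\ref{poly}) apply to it as
well. Put $\gamma_0=(\omega-1/\omega)/2$, so that $\gamma_0<0$ and $|\gamma_0|\asymp\delta$. Direct
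substitution gives
\[
\a^\T(\e-\a)=0,\qquad \gamma_0(2a_i-1)=-2a_i(1-a_i),\qquad |a_i(1-a_i)|\asymp\delta .
\]
Let $\chi(\sigma)=(\sqrt{1+\gamma_0^2\sigma^2}-1)/\gamma_0^2$, so that
$\sigma^2=2\chi+\gamma_0^2\chi^2$. The vectors
\[
\x=\e-(\sigma-\gamma_0\chi)\a,\qquad \s=\e-(\sigma+\gamma_0\chi)(\e-\a)
\]
then satisfy the equality constraints and $\x\circ\s=(1-\sigma)\e$. So they describe the
central path of this problem, with $t=1-\sigma$ and $\lambda=\sigma-\gamma_0\chi\ge\sigma$. Along it,
\[
x_i's_i'=\frac{a_i(1-a_i)}{1+\gamma_0^2\sigma^2},\qquad
x_i''s_i''=-\gamma_0^2(\chi'')^2a_i(1-a_i).
\]
Since $g_i^0=t^2\frac{d}{dt}(x_i's_i')$, it follows that, for $0\le\lambda\le h$,
\begin{equation}
|p_i^0|\asymp\delta,\qquad |g_i^0|\lesssim\delta^3h,\qquad |q_i^0|\lesssim\delta^3 .
\label{bulk}
\end{equation}
In this range we also have $S_1^0\asymp S_2^0\asymp n$ and $|S_3^0|\lesssim n$.

Third, we return to the full problem. Put $D=h-\lambda$, so that $S_j=S_j^0+D^{-j}$.

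Suppose $D\ge n^{-1/3}$. Then $\ell\asymp1$ and $|\gamma|\lesssim1$. Moreover, $\ell-\ell^0$ and
$\gamma-\gamma^0$ are ${\cal O}(1/(nD^3))$. By (\ref{one}) and (\ref{poly}), for $i<n$,
\begin{equation}
|p_i-p_i^0|+|g_i-g_i^0|+|q_i-q_i^0|\lesssim1/(nD^3).
\label{pert}
\end{equation}
For the last coordinate, $u_n=\ell/D$, so $|p_n|,|g_n|,|q_n|\lesssim D^{-3}$. With
(\ref{bulk}), this yields
\begin{equation}
\kappa_\el/\ell\lesssim(\sqrt n\,\delta)^{1/4}+(\sqrt n\,\delta^3h)^{1/3}+1/D .
\label{kap}
\end{equation}

Suppose now $D<n^{-1/3}$. Then
\[
\ell\lesssim1,\qquad 1/\ell\lesssim1+\min\{1/D,\,1/(nD^2)\}.
\]
Also $|p_i|\lesssim\ell$ for $i<n$, and $|p_n|^{1/2}\le1+\ell/D$. Using (\ref{a4}), we get
\[
\kappa_\el/\ell\lesssim\kappa_\li/\ell\lesssim1/\ell+n^{1/4}\ell^{-1/2}+1/D\lesssim1/D .
\]
So (\ref{kap}) holds for all $D\in(0,h]$.

At the final level, $1/D\le S_1(\lambda)=\exp(L)S_1(0)\lesssim n\exp(L)$. Integrating
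(\ref{kap}) with respect to $\lambda$ gives
\[
I_\el\lesssim h\,n^{1/8}\delta^{1/4}+h^{4/3}n^{1/6}\delta+\ln n+L\lesssim\ln n+L .
\]

Finally, let $0\le\lambda\le h/2$. By (\ref{one}), the levels are $1-{\cal O}(h)$, so they lie in
the range of (\ref{int}). The error in (\ref{pert}) is $o(\delta)$, so
$\|\p\|\gtrsim\sqrt n\,\delta$. Therefore
\[
I_\li\gtrsim h\,n^{1/4}\delta^{1/2}\asymp n^{1/8}(\ln n)^{7/8}.
\]
Theorem \ref{count} gives the bound on $K_\el$. Applied with $L=1$, it also gives the
bound on $N_\li$. The last assertion follows from these bounds and Theorem \ref{main}.
\end{proof}

\begin{remark}
Remark 4.1 of \cite{yy} suggests computing the step along the ellipse from the quartic
\[
(\|\ddot\x\circ\ddot\s\|+\|\dot\x\circ\dot\s\|)\sigma^4
+(\|\dot\x\circ\ddot\s\|+\|\ddot\x\circ\dot\s\|)\sigma^3=\theta t(1-\sigma).
\]
This rule keeps the arc in $\cT(2\theta)$, but it saves at most a factor of order
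$n^{1/10}$ over the line. To see this, put $f_i=|u_i\hat v_i|+|\hat u_iv_i|$. The root
$\sigma\in(0,1]$ satisfies $\|\f\|\lesssim\sigma^{-3}$ and $\|\p\|\lesssim\sigma^{-4}$. From
$u_i(\hat u_iv_i)+v_i(u_i\hat v_i)=-2p_i^2$ and (\ref{a1}), we get
$\min\{p_i^2,|p_i|^{3/2}\}\le f_i$. H\"older's inequality then gives
\[
\|\p\|\lesssim\min\{\sigma^{-4},\,n^{1/4}\sigma^{-3/2}\}+n^{1/6}\sigma^{-2}
\lesssim n^{1/5}\sigma^{-2}.
\]
By Lemma \ref{along}(i), $\kappa_\li\lesssim n^{1/10}/\sigma$ on the levels passed by the step.
Summing as in Theorem \ref{count}, we find $K_\li\lesssim n^{1/10}(N+L)$, where $N$ is the
number of iterations of this rule. On the problem of Theorem \ref{ex2} with $L=1$, the
quartic rule thus needs $\Omega(n^{1/40})$ iterations, while Step 3 of Algorithm \ref{alg}
needs ${\cal O}(\ln n)$.
\end{remark}

\section{Conclusions}

Up to constant factors and ${\cal O}(L)$ iterations, the ellipse of Yang and Yamashita is
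never slower than the tangent line, and its largest possible gain has order
$(n/\ln n)^{1/8}$. In the same sense, the Taylor parabola is never slower than the
ellipse, and its largest possible gain over the ellipse has order $n^{1/12}$. These
results concern the Euclidean neighborhood used in \cite{yy}. The corresponding factors
for wide neighborhoods remain to be determined.

\end{document}
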